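# Sequential prediction with coded side information: the lookahead exponent of Gaussian sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction with coded side information when the compressor sees only $d$ symbols into the future and its messages have a fixed rate $R$. For memoryless Gaussian vector sources under square loss, we show that the best average loss exceeds the distortion-rate function by $\exp(-Ed+o(d))$, where $E$ is the largest of the rates that reverse water-filling assigns to the components of the source. For a scalar source, $E=R$. Variable-length messages do not improve the exponent. The converse rests on Gaussian noise stability. The code is built from a branching system of particles in which every surviving line of descent is an optimal predictor.

## 1. Introduction

We consider a predictor that observes a sequence one symbol at a time and receives rate-limited advice from a compressor. Shkel et al. (2018) studied this problem under logarithmic loss, mainly for a compressor that knows the whole sequence in advance. They asked what can be done when the compressor sees only a fixed number of steps ahead and has a message budget at each step. The obstacle they identified is that chaining batch codes incurs a penalty at every restart. In this work we determine the cost of limited lookahead, to first order in the exponent, for Gaussian sources under square loss. Up to an affine change, square loss is the log-loss of a Gaussian forecast with fixed covariance.

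With unlimited lookahead the problem is source coding with feedforward. For a memoryless source its value is the distortion-rate function (Weissman and Merhav, 2003; Venkataramanan and Pradhan, 2007). Simple block codes attaining it were given by Martinian and Wornell (2004) and Shayevitz (2010) for discrete sources. For Gaussian sources, Pradhan (2004) and Merhav and Weissman (2006) used a dual of the scheme of Schalkwijk and Kailath (1966).

Much less is known about finite lookahead. Asnani and Weissman (2013) formulated real-time coding with lookahead as a control problem. Without feedforward, optimal block codes of length $d$ for regular finite-alphabet sources have excess distortion of order $(\log d)/d$ (Zhang et al., 1997). The Gaussian feedforward codes above also pay an overhead in each block. Exponential decay with delay was known for *lossless* coding (Shayevitz et al., 2014). For our problem we know of no earlier upper bound smaller than order $1/d$, and of no quantitative lower bound.

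We show that the excess loss decays exponentially, and we find the exact exponent. The code starts from the known linear recursion for Gaussian feedforward coding. The messages act on the state of this recursion only by rotations, which cost nothing. The main work is to choose rotations that keep the state bounded and let the compressor commit to its messages as early as the converse permits.

## 2. Preliminaries

Logarithms are natural. The source $X_1,X_2,\ldots$ is i.i.d. standard Gaussian in $\mathbb R^k$, and the loss is
$$\ell(x,y)=\sum_{i=1}^k\lambda_i(x_i-y_i)^2,\qquad \lambda_1\ge\dots\ge\lambda_k>0 .$$
After a linear change of variables, this is square loss for a Gaussian source whose covariance has eigenvalues $\lambda_i$. The model also covers any autoregression $Z_t=g_t(Z^{t-1})+W_t$ with known $g_t$ and i.i.d. Gaussian $W_t$, since each agent can compute the innovations of the symbols it has seen.

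### 2.1 Compressor-predictor system

**Definition 1** *A budget of rate $R$ is a sequence of positive integers $M_t$ such that $\sum_{s\le t}\log M_s-tR$ is bounded. A compressor-predictor system with this budget and lookahead $d$ is a collection of measurable mappings:*
$$\textit{Compressor: } m_t=\mathsf f_t(X^{t+d})\in\{1,\dots,M_t\},\qquad \textit{Predictor: } Y_t=\mathsf g_t(m^t,X^{t-1})\in\mathbb R^k .$$
*We write $\Delta_d$ for the infimum over such systems of $\limsup_{T\to\infty} \frac1T\sum_{t\le T}\mathbb E\,\ell(X_t,Y_t)$.*

### 2.2 The lookahead exponent

For $R>0$, define the water level $\theta$ and the numbers $\rho_1\le\dots\le\rho_k$ by
$$\rho_i^2=\min\{1,\theta/\lambda_i\},\qquad \rho:=\prod_i\rho_i=e^{-R}.$$
The distortion-rate function is $\Delta(R)=\sum_i\lambda_i\rho_i^2$. Put $c_i=\sqrt{1-\rho_i^2}$.

**Theorem 1** *For the Gaussian source and loss above, every $R>0$ and every budget of rate $R$, we have $\Delta_d>\Delta(R)$ for all $d$, and*
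$$\lim_{d\to\infty}\frac1d\log\frac1{\Delta_d-\Delta(R)}=\log\frac1{\rho_1}=\frac12\log\frac{\lambda_1}{\theta}. \tag{1}$$
*The lower bound on the excess loss remains valid for arbitrary discrete messages with $H(m^T)\le TR+o(T)$.*

**Example 1** *For a scalar source of unit variance with $M\ge2$ messages per step,*
$$\Delta_d=M^{-2}+M^{-d+o(d)}.$$
*For $k$ components of equal variance and total rate $R$, the exponent is $R/k$.*

## 3. Lower bound on the excess loss

The sign of a prediction made at time $t$ is determined by $X^{t+d}$. We show that, in a nearly optimal system, each source symbol can reduce the uncertainty about this sign only by a factor of about $\rho_1$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $A>2$ and define a truncated isoperimetric function by
$$\mathcal U(p)=\min\{\phi(\Phi^{-1}(p)),\,Ap,\,A(1-p)\}.$$
It is concave and Lipschitz, and it equals $Ap$ on an interval $[0,p_0]$ with $p_0>0$. Let $\mathsf P=\operatorname{diag}(\rho_i)$.

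**Lemma 1** *Let $X$ be standard Gaussian and let $V$ be discrete. Let the vector $Y$ and the event $E$ be determined by $V$, and put $\kappa=\mathbb E\,D(P_{X|V}\|\mathcal N(Y,\mathsf P^2))$. Then*
$$\mathbb E\,\mathcal U(\mathbb P[E|X])\ge\rho_1(1-2/A)\,\mathcal U(\mathbb P[E])-C\kappa, \tag{2}$$
$$\mathcal U(\mathbb P[Y_1>0])\ge c-C\kappa, \tag{3}$$
*where $c,C>0$ depend only on $A$ and $\mathsf P$.*

**Proof** Write $p=\mathbb P[E]=\Phi(-a)$. Let $N$ be standard Gaussian and independent of $(Y,E)$.

*The limiting case.* Suppose that $Y\sim\mathcal N(0,I-\mathsf P^2)$ and $X=Y+\mathsf PN$. Write $Y_i=c_iW_i$ with $W$ standard Gaussian. Since $c_i\le c_1$, the observation $X$ is a degraded version of $X'=c_1W+\rho_1N$. By concavity it suffices to bound $\mathbb E\,\mathcal U(\mathbb P[E|X'])$ from below.

The theorem of Borell (1985) states that, for given $\mathbb P[E]$ and $\mathbb P[X'\in B]$, the probability $\mathbb P[E,X'\in B]$ is largest when $E=\{W_1>a\}$ and $B$ is a parallel half-space. Now
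$$\mathbb E(\mathbb P[E|X']-u)_+=\sup_B\{\mathbb P[E,X'\in B]-u\,\mathbb P[X'\in B]\}.$$
Hence $E=\{W_1>a\}$ maximizes $\mathbb P[E|X']$ in the convex order, and it minimizes $\mathbb E\,\mathcal U(\mathbb P[E|X'])$.

For this event $\mathbb P[E|X']=\Phi(-a')$, where $a'=(a-c_1X'_1)/\rho_1$. Completing the square gives, for bounded $g$ and a standard normal $G$,
$$\mathbb E[\phi(a')g(a')]=\rho_1\phi(a)\,\mathbb E\,g(\rho_1a+c_1G).$$
We have $\mathcal U(\Phi(-a))=\phi(a)g(a)$ with $g(a)=A/\max\{A,\phi(a)/\Phi(-|a|)\}$. The normal hazard rate is increasing and 1-Lipschitz, so $g(\rho_1a+c_1G)\ge g(a)/(1+|G|/A)$. Therefore
$$\mathbb E\,\mathcal U(\mathbb P[E|X])\ge\rho_1(1-1/A)\,\mathcal U(p). \tag{4}$$

*Small $p$.* Return to the setting of the lemma. Let $P$ and $Q$ be the laws of $X$ and $Y+\mathsf PN$ given $E$. By convexity $D(P\|Q)\le\kappa/p$. Suppose that $\kappa\le\delta^2p$, so that $P$ and $Q$ are within $\delta$ in total variation. The set $B=\{x:\mathbb P[E|X=x]>p_0\}$ has Gaussian measure at most $p/p_0$. We claim that $P(B)\to0$ as $p,\delta\to0$.

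For fixed $u$, the volume of $B\cap[-u,u]^k$ tends to zero. So does its $Q$-measure, because $Q$ has a uniformly bounded density. The rest of $B$ is covered by $2k$ sets such as $B'=B\cap\{x_1>u\}$. The translate $B'+e_1$ has Gaussian measure at most $e^{-u}p/p_0$, so $P(B'+e_1)\le e^{-u}/p_0$. Shifting $N$ and applying the Cauchy–Schwarz inequality gives
$$Q(B')^2\le e^{1/\rho_1^2}\,Q(B'+e_1)\le e^{1/\rho_1^2}(e^{-u}/p_0+\delta).$$
Since $u$ is arbitrary, the claim follows.

Thus there are $p_1,\delta>0$ such that $p\le p_1$ and $\kappa\le\delta^2p$ imply
$$\mathbb E\,\mathcal U(\mathbb P[E|X])\ge Ap(1-P(B))\ge\rho_1\,\mathcal U(p).$$
If instead $\kappa>\delta^2p$, then (2) holds with $C=A/\delta^2$. The case $p\ge1-p_1$ is symmetric.

*Intermediate $p$.* Take any sequence of instances with $\kappa\to0$. By Pinsker's inequality, the total variation distance between $(1_E,X)$ and $(1_E,Y+\mathsf PN)$ tends to zero. Dividing characteristic functions shows that $Y$ converges in law to $\mathcal N(0,I-\mathsf P^2)$. This proves (3) for small $\kappa$.

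Along a subsequence $(1_E,Y)$ converges in law, and then $(1_E,Y+\mathsf PN)$ converges in total variation by Scheffé's lemma. Since $\mathcal U$ is Lipschitz, the left side of (2) is continuous in total variation. Its limit satisfies (4). Hence (2) holds without its last term when $p\in[p_1,1-p_1]$ and $\kappa$ is small enough. Increasing $C$ covers all other $\kappa$ in (2) and (3). ∎

**Proof of the lower bound in Theorem 1** We may assume that all expected losses are finite. Put $\tilde Y_{t,i}=\lambda_i\rho_i^2Y_{t,i}/\theta$ and
$$\kappa_t=\mathbb E\,D\big(P_{X_t|X^{t-1},m^t}\,\|\,\mathcal N(\tilde Y_t,\mathsf P^2)\big).$$
Then
$$\begin{aligned}\kappa_t&=I(X_t;m^t|X^{t-1})-R+\tfrac12\sum_i\big(\rho_i^{-2}\,\mathbb E(X_{t,i}-\tilde Y_{t,i})^2-1\big)\\ &\le I(X_t;m^t|X^{t-1})-R+\frac{\mathbb E\,\ell(X_t,Y_t)-\Delta(R)}{2\theta}.\end{aligned} \tag{5}$$
Components with $\lambda_i\ge\theta$ contribute equally to both lines. For the others we used $(x-wy)^2\le w(x-y)^2+(1-w)x^2$ with $w=\lambda_i/\theta$. The information terms for $t\le T$ sum to at most $I(X^T;m^T)\le TR+o(T)$.

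Fix $t$, let $E=\{\tilde Y_{t,1}>0\}$, and put $u_s=\mathbb E\,\mathcal U(\mathbb P[E|X^s])$. For $s\ge t$ apply Lemma 1 conditionally on $X^{s-1}$, with $V=m^s$. With $\beta=\rho_1(1-2/A)$ we obtain
$$u_{t-1}\ge c-C\kappa_t,\qquad u_s\ge\beta u_{s-1}-C\kappa_s .$$
The lookahead constraint gives $u_{t+d}=0$. Hence $\sum_{s=t}^{t+d}\kappa_s\ge c'\beta^{d+1}$ for a constant $c'>0$. Averaging over $t$ and using (5),
$$\Delta_d-\Delta(R)\ge\frac{2\theta c'\beta^{d+1}}{d+1}.$$
Let $d\to\infty$ and then $A\to\infty$. ∎

## 4. A code attaining the exponent

### 4.1 An identity for the loss

Suppose that the predictor holds a real number $z$ and predicts component $i$ by $y=c_iz$. After seeing the value $x$ of this component, it replaces $z$ by $z'=(z-c_ix)/\rho_i$. This is the recursion underlying the Gaussian feedforward codes cited above. Direct expansion gives
$$\lambda_i(x-y)^2=\lambda_i\rho_i^2x^2+\theta(z'^2-z^2). \tag{6}$$

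We use a state $z\in\mathbb R^n$, and at each step the $k$ components act on $k$ different coordinates. By (6), the loss over any period is $\sum_t\sum_i\lambda_i\rho_i^2X_{t,i}^2$ plus $\theta$ times the increase of $|z|^2$. The first term has mean $\Delta(R)$ per step. The identity remains true if $z$ is rotated about the origin between steps. The messages will select rotations that keep $z$ bounded.

Fix $\alpha\in(0,1/10)$ and an integer $b\ge\max\{k,\alpha^{-2}\}$. Put $n=2b+3$ and $q=\lceil2n/\alpha^2\rceil$. Constants $c,C>0$ may depend on these parameters, the source and the budget, and $d$ is assumed large. Set
$$v=\lceil d^{0.5}\rceil,\quad \varepsilon=e^{-d^{0.6}},\quad L=\lceil d^{0.7}\rceil,\quad \gamma=\rho_1^L,$$
$$D=\lceil e^{d^{0.75}}\rceil,\quad \eta=e^{-d^{0.8}},\quad K=e^{d^{0.9}}.$$
We write $x\lesssim y$ for $x\le e^{o(L)}y$. Let $\mathbb B$ and $\mathbb B^+$ be the centered balls of radii $d$ and $d+1$ in $\mathbb R^n$. The first coordinate of a uniform point on the sphere of radius $r$ has density proportional to $r^{-1}(1-u^2/r^2)_+^b$.

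A *short stage* has $n$ steps. At its step $t$, component $i$ acts on coordinate $t+i$ modulo $n$. A *long stage* consists of these $n$ steps followed by $L$ steps in which component $i$ acts on coordinate $i$. The states $z$ and $z'$ before and after a stage satisfy
$$z=s+\Lambda z',\qquad s\sim\mathcal N(0,I-\Lambda^2), \tag{7}$$
where $s$ is a linear function of the source symbols of that stage. Here $\Lambda=\rho I$ for a short stage, and $\Lambda=\rho\operatorname{diag}(\rho_1^L,\dots,\rho_k^L,1,\dots,1)$ for a long one.

Let $j$ be the least integer with $\rho^{nj}\le\gamma^\alpha$, and put $\zeta=\rho^j$. An *epoch* is $j$ short stages followed by one long stage. Its length is $\tau\le(1+\alpha)L+2n$.

### 4.2 A system of particles

The agents share randomness, which we remove at the end. Both simulate a population of weighted particles, which are the candidate states of the predictor. A *run* starts with a particle of weight $1/K$ at each point of $K^{-1/n}\mathbb Z^n\cap\mathbb B$.

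The first $t_0=O(d^{0.9})$ messages of the run name an initial particle. The remaining messages are assigned in order to the steps of the simulation. The simulation skips the first $t_1=t_0+n+L$ source symbols, so all messages of a stage arrive before that stage begins. Each stage has four operations.

1. **Branch.** Replace each particle by one child for each value of the messages of this stage. Divide its weight equally among the children.
2. **Scatter.** Move each particle randomly, preserving its norm. In a short stage the new directions are independent and uniform. The rule for a long stage is given in Section 4.4.
3. **Correct.** Apply the small rotations of Lemma 3 below.
4. **Evolve.** Move each particle according to (7), multiply its weight by $1/\det\Lambda$, and delete it if it lies outside $\mathbb B$.

By the definition of a budget, all particles at the start of a stage have the same weight, and this weight is of order $1/K$.

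Epochs are grouped into *rounds*. At the start of a round each particle founds a *family*, consisting of its descendants. The round ends at the first later epoch boundary at which only one family remains, and the next round then begins. Put $J=\lfloor(d-t_1)/\tau\rfloor-1$. The run *fails*, and stops, when one of the following occurs.

- **(F1)** A source symbol has $|X_t|>d^{0.6}$.
- **(F2)** More than $v/4$ of the first $2v$ stages of an epoch have $|s|<\varepsilon$.
- **(F3)** One of the sampling estimates below, stated to hold outside a *rare* event, is violated. Rare means of conditional probability at most $\exp(-cd^{1.1})$.
- **(F4)** At an epoch boundary, $J$ epochs have passed since the start of the last completed round, or since the start of the simulation if no round is complete.

Each failure can be recognized from past source symbols and the shared randomness. Event (F2) has probability at most $4^v(C\varepsilon)^{v/4}$ in each epoch. Thus (F1)–(F3) together have probability at most $\exp(-cd^{1.1})$ in each epoch. In the absence of (F1) we have $|s|\le Cd^{0.6}$, and hence
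$$s+\Lambda\mathbb B^+\subset\mathbb B. \tag{8}$$

### 4.3 The population stays uniform

Let $\mathcal S$ denote averaging over rotations, for functions or measures. Let $\|f\|_{\rm L}=\sup|f|+\operatorname{Lip}f$, and let $\|\cdot\|_*$ be the dual norm on measures. Write $\mu_l,\nu_l^\circ,\nu_l$ for the weighted empirical measures at the start of stage $l$, after scattering, and after correction. Write $\operatorname{vol}$ for Lebesgue measure on $\mathbb B$.

The long-stage rule will have the following property.

**(S)** *Up to relabeling and moving each particle by at most $\eta$, every particle is uniform on its sphere, and the particles form independent groups of weight at most $\eta$.*

**Lemma 2** *There is $c_0>0$ such that, if $\mu_l$ has weight $O(d^n)$, then outside a rare event*
$$\|\nu_l^\circ-\mathcal S\mu_l\|_*\le\xi_l, \tag{9}$$
*where $\xi_l=K^{-c_0}$ in a short stage and $\xi_l=\eta^{c_0}$ in a long stage. In a short stage the same bound holds for every family separately.*

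**Proof** Let $w$ be the bound on the weights of the independent groups, so that $w=C/K$ or $w=\eta$. Cover $\mathbb B$ by $O(d^nw^{-1/4})$ cubes of side $w^{1/(4n)}$. By Hoeffding's inequality, the weight in a cube differs from its mean by more than $w^{1/3}$ with probability at most $2\exp(-cw^{-1/3}d^{-n})$. Take a union bound over the cubes and the $O(d^nK)$ families, and approximate a Lipschitz function by a constant on each cube. ∎

An error of size (9) in every stage is too large to sum over exponentially many stages. The correction removes it on polynomials.

**Lemma 3** *Suppose that $\|\mu_l-\operatorname{vol}\|_*\le\eta^{c_0/5}$ and (9) holds. Then each particle can be moved by at most $D^C\xi_l$, preserving its norm, so that*
$$\nu_l(G)=\mu_l(\mathcal SG)\quad\text{for every polynomial $G$ of degree at most $D$.} \tag{10}$$

The proof, in Appendix A, adapts the topological argument that Bondarenko et al. (2013) used for spherical designs.

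**Lemma 4** *During the first $e^{Rd}$ stages of a run, and until it fails, $\|\mu_l-\operatorname{vol}\|_*\le\eta^{c_0/5}$. In particular, the corrections exist and the population does not die out.*

**Proof** We use induction on $l$. The case $l=0$ is clear. Let $f$ be supported in $\mathbb B^+$, with $\|f\|_{\rm L}\le1$. Put $f_l=f$ and define, backwards in time,
$$g_i(z)=\frac{f_{i+1}(\Lambda_i^{-1}(z-s_i))}{\det\Lambda_i},\qquad f_i=\mathcal Sg_i. \tag{11}$$
For $i<l$ these functions have integral $\int f$, and by (8) they are supported in $\mathbb B$. If $\mu_l^+$ is the population just before the last deletion, then
$$\mu_l^+(f)-\int f=\Big(\mu_0(f_0)-\int f_0\Big)+\sum_{i<l}\big(\nu_i(g_i)-\mu_i(\mathcal Sg_i)\big). \tag{12}$$

If stage $i$ belongs to the current epoch or one of the two preceding epochs, then $\|g_i\|_{\rm L}\le e^{CL}$. By Lemmas 2 and 3, these $O(L)$ terms total at most $D^C\eta^{c_0}$.

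For earlier stages we use Fourier transforms. We have $|\hat g_i(\omega)|=|\hat f_{i+1}(\Lambda_i\omega)|$, and $\mathcal S$ does not increase the supremum of a transform outside a centered ball. Let $\sigma_r$ be the uniform law on the sphere of radius $r$. In a short stage with radial $f_{i+1}$,
$$\hat f_i(\omega)=\hat\sigma_{|s_i|}(\omega)\,\hat f_{i+1}(\rho\omega),\qquad|\hat\sigma_r(\omega)|\le\min\{1,C/(r|\omega|)\}.$$
The epoch after that of stage $i$ contains at least $v$ short stages with $|s|\ge\varepsilon$. Consequently
$$|\hat g_i(\omega)|\le Cd^n\min\{1,(W/|\omega|)^v\},\qquad W=e^{CL}. \tag{13}$$

In the inversion formula, discard $|\omega|>W^2$ and replace the exponential by its Taylor polynomial of degree $D$. Since $vL\ge d^{1.2}$ and $D\gg dW^2$, this approximates $g_i$ on $\mathbb B$ to within $\exp(-d^{1.1})$. By (10), all the earlier terms of (12) total at most $Cd^n\exp(Rd-d^{1.1})$.

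Finally $\|f_0\|_{\rm L}\le e^{CL}$, either directly or by (13). So the first term of (12) is at most $e^{CL}K^{-1/n}$. We conclude that $|\mu_l^+(f)-\int f|\le\eta^{c_0/2}$. Lipschitz cutoffs of width $\eta^{c_0/4}$ at the boundary of $\mathbb B$ now give the claim for $\mu_l$. ∎

### 4.4 Separating the families

Fix an epoch, and let $a_F$ be the weight of family $F$ at its start. Call $F$ *light* if $a_F\le\eta^2$, and *heavy* otherwise. The short stages give each family a smooth radial profile.

**Lemma 5** *If no failure occurs in the short stages, there are radial functions $H_F$ satisfying, with $\Omega=\varepsilon^{-C}$,*
$$0\le H_F\le\Omega,\qquad\|\nabla^iH_F\|\le\Omega H_F^{1-i/q}\quad(1\le i\le q), \tag{14}$$
*and having the following property. At the start of the long stage, the weight of $F$ in any centered shell $A\subset\mathbb B$ is $\int_Ah_F+O(K^{-c})$, where $h_F(z)=a_FH_F(\zeta z)$.*

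Call a heavy family *regular* if $H_F(0)\ge\zeta^{q/2}$. Let $h$ be the sum of $h_F$ over regular families. The next lemma shows that the regular families can be fitted into disjoint unions of parallel slabs while almost preserving their radial profiles.

**Lemma 6** *A heavy family that is not regular has $\int_{\mathbb B}h_F\lesssim\gamma^{1/\alpha}a_F$. If there are regular families, then $[-d,d]$ has a partition into sets $S_F$, one for each of them, such that $S_F$ has $O(d\gamma^{-\alpha})$ boundary points and*
$$\int_{\mathbb B}\big|h\cdot\mathcal S1\{z_1\in S_F\}-h_F\big|\lesssim\gamma^{1/\alpha}a_F. \tag{15}$$

These lemmas are proved in Appendices B and C. We can now specify the scattering in the long stage.

*Light families.* For each integer $i$, the family draws its own sequence of independent pairs $(u,u')$, uniform on $[-2^i,2^i]\times[0,1]$. A member of norm $r\in(2^{i-1},2^i]$ takes as its first coordinate the first $u$ for which $u'<(1-u^2/r^2)_+^b$. The direction of its remaining coordinates is uniform. This makes it uniform on its sphere.

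A pair with $|u|\le2^{i-2}$ and $u'<(3/4)^b$ is acceptable to every member in this range of norms. Outside a rare event, $d^2$ pairs therefore suffice for each family and each of the $O(d^{0.8})$ ranges that meet $[\eta,d]$. The first coordinates of a light family then lie within $\eta$ of a set of at most $d^3$ numbers.

*Heavy families that are not regular.* Their members take independent uniform directions.

*Regular families.* Cut $\mathbb B$ into $O(d/\eta)$ shells of width at most $\eta$. In each shell $A$, draw independent *slots* with density proportional to $h$, one for each particle of a regular family in $A$. Give each slot the weight of a particle. By Lemma 5 and Hoeffding's inequality, outside a rare event the slots in $A$ with first coordinate in $S_F$ have weight
$$\int_Ah\cdot\mathcal S1\{z_1\in S_F\}+O(K^{-c}).$$
Here we used that the numbers of shells and of heavy families are $K^{o(1)}$.

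In each shell, match as many members of $F$ as possible to these slots. Match the remaining particles, called *strays*, arbitrarily to the remaining slots. Each particle takes the direction of its slot, and so lies within $\eta$ of it. Since $a_F>\eta^2$, (15) gives
$$\text{weight of strays of }F\ +\ \text{weight of strays in slots over }S_F\ \lesssim\ \gamma^{1/\alpha}a_F. \tag{16}$$

Property (S) holds, because the directions of the slots are independent and uniform, and a light family now has weight at most $\rho^{-nj}a_F\le C\gamma^{-\alpha}\eta^2\le\eta$.

We measure the progress of a round by
$$\Psi=\sum_Fa_F^\alpha-\max_Fa_F^\alpha .$$
Let $a_F'$ and $\Psi'$ be the values for the same families at the end of the epoch. Set $\Psi'=0$ if one of (F1)–(F3) has occurred.

**Lemma 7** *Conditionally on the past at the start of the epoch, $\mathbb E\Psi'\le\gamma^{1-3\alpha}\Psi$.*

**Proof** Condition further on everything up to the correction in the long stage. The shift $s$ of this stage is independent of the conditioning and has bounded density. A particle survives with probability at most $Cd^n\det\Lambda$. Hence a set of particles of weight $a$ has final weight $a'$ with $\mathbb Ea'\lesssim a$. By Hölder's inequality, for any event $B$,
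$$\mathbb E[a'^\alpha1_B]\lesssim a^\alpha\,\mathbb P[B]^{1-\alpha}. \tag{17}$$

Let $I$ be the interval of half-width $\gamma d$ about the first coordinate of $s$. The corrections and $\eta$ are $o(\gamma)$. So a particle with a slot survives only if the first coordinate of that slot lies in $I$. Likewise, a light family survives only if $I$ contains one of its $d^3$ numbers. A given number lies in $I$ with probability $\lesssim\gamma$.

Let $F_0$ be a family of largest initial weight. Put $F^*=F$ if $I\subset S_F$ for a regular family $F$, and $F^*=F_0$ otherwise. Then $\Psi'\le\sum_{F\ne F^*}a_F'^\alpha$. We use (17) and the subadditivity of $a^\alpha$ to bound the expected contribution of each $F\ne F_0$.

- A light family has weight $\lesssim\gamma^{-\alpha}a_F$ and survives with probability $\lesssim\gamma$. It contributes $\lesssim\gamma^{1-\alpha-\alpha^2}a_F^\alpha$.
- A heavy family that is not regular contributes $\lesssim\gamma a_F^\alpha$, by Lemmas 5 and 6. So do the strays of a regular family, by (16).
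- The other members of a regular family have weight $\lesssim a_F$. They contribute only if $I$ contains a boundary point of $S_F$, which has probability $\lesssim\gamma^{1-\alpha}$. Their contribution is $\lesssim\gamma^{(1-\alpha)^2}a_F^\alpha$.

The family $F_0$ contributes only when $I\subset S_F$ for some regular $F\ne F_0$. In that case $F_0$ is heavy. If it is regular, its survivors are strays in slots over $S_F$. By (16) its contribution is then $\lesssim\gamma\sum_{F\ne F_0}a_F^\alpha=\gamma\Psi$.

If $F_0$ is heavy but not regular, its weight after the short stages is $\lesssim\gamma^{1/\alpha}$, so it contributes $\lesssim\gamma$. By Lemma 4 the other families then have total weight at least 1. Their initial weight was therefore at least $c\gamma^\alpha$, and $\Psi\ge c\gamma^{\alpha^2}$. Thus $F_0$ contributes $\lesssim\gamma^{1-\alpha^2}\Psi$.

Altogether $\mathbb E\Psi'\lesssim\gamma^{1-2\alpha}\Psi$, which proves the lemma for large $d$. ∎

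### 4.5 Proof of the upper bound in Theorem 1

*Probability of failure.* At the start of a round $\Psi\le Cd^nK^{1-\alpha}$. While two families remain, $\Psi\ge cK^{-\alpha}$. By Lemma 7, a round is still open after $i$ epochs, without (F1)–(F3), with conditional probability at most $K^2\gamma^{(1-3\alpha)i}$.

Suppose that (F4) first occurs at a given boundary. Then a round began exactly $J$ epochs earlier, and either that round or the next one is still open. Summing over the length of the first of these rounds bounds the probability by
$$(J+1)K^4\gamma^{(1-3\alpha)(J-1)}\le\rho_1^{(1-4\alpha)d-o(d)}.$$
Here we used $J\tau=d-o(d)$ and $\tau\le(1+\alpha)L+2n$. Put $T=\lfloor\rho_1^{-(1-5\alpha)d}\rfloor$. For large $d$, a run fails within its first $T+d$ steps with probability at most $1/2$.

*Compressor.* If the run reaches boundary $e+J$ without failure, then the population is nonempty and all its members have a common ancestor at boundary $e$. These ancestors lie on a single line of descent. For epoch $e$, the compressor sends the messages along this line. For $e=0$, it sends the name of the initial ancestor.

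This respects the lookahead. The messages of epoch $e$ are sent after time $(e-1)\tau$ of the run, and boundary $e+J$ occurs at time
$$t_1+(e+J)\tau\le(e-1)\tau+d .$$
If the run fails by that boundary, the compressor sends arbitrary messages.

*Predictor.* The predictor simulates the population from the past symbols. It predicts as in Section 4.1, using the particle named by the messages, and clips each component to $[-d,d]$. If there is no such particle, it predicts zero. On the ancestral line the clipping is inactive, by the backward recursion $z=c_ix+\rho_iz'$ with $|x|\le d^{0.6}$. After a failure, both agents start a new run at the next step.

*Loss.* The expected number of runs begun in the first $T$ steps is at most 2. In each of them, all but at most $2d$ of these steps form consecutive complete epochs on the ancestral line. There (6) telescopes, with a boundary term of at most $\theta d^2$. Each remaining step has loss at most $Cd^2+C|X_t|^2\,1\{|X_t|>d\}$. Therefore
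$$\sum_{t\le T}\mathbb E\,\ell(X_t,Y_t)\le T\Delta(R)+Cd^3 .$$

Fix a value of the shared randomness for which this bound holds, and repeat the construction on successive blocks of length $T$. All estimates are uniform over time shifts of the budget. We obtain a deterministic system, and
$$\Delta_d-\Delta(R)\le Cd^3\rho_1^{(1-5\alpha)d}.$$
Since $\alpha$ is arbitrary, (1) follows. ∎

## 5. Discussion

For Gaussian sources under square loss, the lookahead needed to come within $\delta$ of the batch optimum is $(1+o(1))\log(1/\delta)/\log(1/\rho_1)$. Only the strongest component of the source enters this expression. The converse explains why: that component limits how quickly the source can resolve a binary decision of the compressor. The code reaches this limit by arranging its unresolved decisions along the coordinate on which that component acts.

We have not determined the $o(d)$ term in the exponent. The code simulates $\exp(O(d^{0.9}))$ particles and uses a fixed-point theorem, so it proves achievability without being practical. Finally, the identity (6) holds for every individual sequence, whereas our analysis of the population uses the randomness of the source. Whether the same exponent can be attained for individual sequences is left open.

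## Appendix A. Proof of Lemma 3

Let $\mathcal V$ be the space of polynomials $G$ of degree at most $D$ with $\mathcal SG=0$, equipped with the norm of $L^2(\mathbb B)$. Rotations of particles preserve the integrals of radial functions, and $\mathcal S$ does not increase degrees. It therefore suffices to arrange that $\nu_l$ vanishes on $\mathcal V$. By the Markov and Nikolskii inequalities, $G$ and its derivatives of order at most two are bounded on $\mathbb B$ by $D^C\|G\|$.

Let $A_a$ range over the standard basis of antisymmetric matrices, and put $\partial_aG(z)=\nabla G(z)\cdot A_az$. The Poincaré inequality on spheres gives $\int_{\mathbb B}\sum_a(\partial_aG)^2\ge\|G\|^2$. The hypotheses give $\|\nu_l^\circ-\operatorname{vol}\|_*\le2\eta^{c_0/5}$, which is smaller than every fixed negative power of $D$. Hence
$$\nu_l^\circ\Big(\sum_a(\partial_aG)^2\Big)\ge\tfrac12\|G\|^2 .$$
Also $|\nu_l^\circ(G)|\le D^C\xi_l\|G\|$, by (9).

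For $G\in\mathcal V$, move the particle at $z$ to $\exp(\sum_a\partial_aG(z)A_a)z$, and call the resulting measure $\nu^G$. Define a continuous map $\Gamma:\mathcal V\to\mathcal V$ by $\langle\Gamma(G),G'\rangle=\nu^G(G')$. Taylor's formula gives
$$\langle\Gamma(G),G\rangle\ge-D^C\xi_l\|G\|+\tfrac12\|G\|^2-D^C\|G\|^3 .$$
This is positive on the sph'ere $\|G\|=4D^C\xi_l$. By Brouwer's theorem, $\Gamma$ has a zero inside that sphere. Both agents choose the lexicographically first such zero. ∎

## Appendix B. Proof of Lemma 5

Number the short stages of the epoch from $0$ to $j-1$. Let $\mu^F$ be the initial measure of $F$, and let $\pi$ be the convolution of the measures $\sigma_{\rho^i|s_i|}$ for $0\le i<j$. Let $f$ be radial and supported in $\mathbb B^+$. The recursion (11) turns $f$ into $\pi*f_\zeta$, where $f_\zeta(z)=\zeta^{-n}f(z/\zeta)$.

Telescope as in (12), using the family version of (9) and the size of the corrections. The integral of $f$ over the descendants of $F$, before the last deletion, is
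$$\int f_\zeta\,d(\pi*\mu^F)+O(K^{-c})\|f\|_{\rm L}. \tag{18}$$

We extract a smooth factor from $\pi$ by a Doeblin splitting, as in Bally and Caramellino (2016). Since (F2) has not occurred, $\pi$ contains at least $v/2$ disjoint pairs of factors $\sigma_r*\sigma_{r'}$ with $r,r'\in[\varepsilon^2,d]$. Such a pair has density
$$\frac{C_n}{rr'}|z|^{2-n}(1-u^2)_+^b,\qquad u=\frac{|z|^2-r^2-r'^2}{2rr'} .$$
The region $|u|\le1-\varepsilon$ carries probability $1-O(\varepsilon)$, and $|z|^2\ge\varepsilon^5$ there. Within distance $\sqrt n\,\varepsilon^7$ of a point of this region, the logarithm of the density varies by at most $\varepsilon$.

Let $\chi$ be the uniform density on a centered cube of side $\varepsilon^7$. It follows that each pair dominates the convolution of $\chi$ with a positive measure of mass $1-O(\varepsilon)$. Expanding the convolution of $\lceil v/2\rceil$ pairs gives
$$\pi=\chi^{*(q+2)}*\pi'+\pi'' .$$
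Here $\pi'$ and $\pi''$ are positive, and $\pi''$ has mass at most $2^v(C\varepsilon)^{v/2-q-2}\le1/K$. The contribution of $\pi''$ is absorbed in the error term of (18).

Define $H_F=\mathcal S(\chi^{*(q+2)}*\pi'*\mu^F/a_F)$. The function $\chi^{*(q+2)}$ is a product of B-splines of degree $q+1$. Each is positive inside its support and is a constant multiple of the $(q+1)$st power of the distance to the endpoint near either end. Thus $\chi^{*(q+2)}$ satisfies (14) with $\Omega=\varepsilon^{-C}$. By Jensen's inequality, so does every mixture of its translates and rotations with total mass at most one, including $H_F$.

The expression (18) is now $\int fh_F+O(K^{-c})\|f\|_{\rm L}$. Since $H_F\le\Omega$, approximating the indicator of a shell from above and below by radial Lipschitz functions completes the proof, with a smaller $c$. ∎

## Appendix C. Proof of Lemma 6

Our parameters satisfy $\zeta^{q/2}\le\gamma^{1/\alpha}$ and $\Omega d\sqrt\zeta\to0$. By (14), $H_F^{1/q}$ is $\Omega$-Lipschitz, so it varies by $o(\sqrt\zeta)$ on $\zeta\mathbb B$. If $F$ is heavy but not regular, then $h_F\le Ca_F\zeta^{q/2}$ on $\mathbb B$. This proves the first assertion.

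If $F$ is regular, then on $\mathbb B$
$$h_F=(1+o(1))h_F(0),\qquad\|\nabla^ih_F\|\le C(\Omega\sqrt\zeta)^ih_F(0)\quad(1\le i\le q).$$
The same bounds hold for $h$, and hence for $p_F=h_F/h$. The Taylor polynomial of $p_F$ of degree $q-1$ at the origin has the form $\sum_i\beta_{F,i}|z|^{2i}$. Its error on $\mathbb B$ is $\lesssim\gamma^{1/\alpha}p_F(0)$.

Let $U$ be the first coordinate of a uniform unit vector, and put
$$g_F(u)=\sum_i\beta_{F,i}\,u^{2i}/\mathbb EU^{2i}.$$
Then $\mathcal S[g_F(z_1)]$ is that Taylor polynomial, and $\sum_Fg_F=1$. On $[-d,d]$ we have $g_F=(1+o(1))p_F(0)>0$, and all derivatives of $g_F$ are $O(p_F(0))$.

We replace these fractions by sets using pulse-width modulation. Order the regular families, put $G_F=\sum_{F'<F}g_{F'}$ and $\delta=\gamma^\alpha$, and define
$$S_F=\big\{u\in[-d,d]:\ G_F(u)\le(u/\delta\bmod1)<G_F(u)+g_F(u)\big\}.$$
These sets partition $[-d,d]$. For $w\in[0,1]$ let $\psi_w(u)=u/\delta-G_F(u)-wg_F(u)$. The function $\delta\psi_w$ has derivative $1+o(1)$ and bounded higher derivatives. In particular, $S_F$ has $O(d/\delta)$ boundary points.

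For $r\le d$, let $\varphi_r$ be the density of $rU$. Its weak derivatives of order at most $b$ are bounded by $C(1+r^{-b-1})$. Put $B_w=(\varphi_rg_F/\psi_w')\circ\psi_w^{-1}$, extended by zero. Each $u\in S_F$ solves $\psi_w(u)=i$ for exactly one pair $(i,w)\in\mathbb Z\times[0,1)$. Changing variables gives
$$\int_{S_F}\varphi_r=\int_0^1\sum_{i\in\mathbb Z}B_w(i)\,dw,\qquad\int\varphi_rg_F=\int_{\mathbb R}B_w .$$
By the Euler–Maclaurin formula, these two quantities differ by at most
$$C\sup_w\int|B_w^{(b)}|\le Cd\,\delta^bp_F(0)(1+r^{-b-1}).$$
We have $\delta^b\le\gamma^{1/\alpha}$, and $|z|^{-b-1}$ is integrable on $\mathbb B$ because $n=2b+3$. Multiplying by $h\le2h(0)$, integrating, and using $h(0)p_F(0)\le\Omega a_F$ proves (15). ∎
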